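# Learning a Static Adversary in Budget-Constrained Dynamic Colonel Blotto Games: A Threshold in the Spending Cap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic Colonel Blotto game of Leon and Etesami, a learner spreads $B$ troops over $T$ rounds and $n$ battlefields of unknown weights. It spends at most $m=cB/T$ troops per round and sees only its total reward. We determine the minimax regret against a static adversary, who repeats one unknown allocation. For every fixed $c$, the regret is $\Theta(\min\{T,n+\log m\})$. We then show that the constant $c$ governs a sharp transition. Suppose that the weights differ by a factor of at most $\kappa>1$, the horizon is long, and $B/T\ge n$. The minimax regret is then $\Theta(n+\log\log m)$ if $c\ge\max\{2,\kappa\}$, and $\Theta(n+\log m)$ otherwise. The upper bounds are attained by deterministic algorithms that run in time polynomial in $n$ and $m$ per round. The lower bounds hold for randomized learners.

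**Keywords:** Colonel Blotto game · online learning · bandits with knapsacks · minimax regret · coin weighing

## 1 Introduction

In the Colonel Blotto game (CBG) [Bor21], two players divide troops among weighted battlefields, and each battlefield goes to the larger force. When the game is repeated, one side may not revise its plan at all. For example, an incumbent firm may fix its regional advertising for a year, while an entrant adjusts its own advertising every week and sees only its total sales.

Leon and Etesami [LE21] introduced a repeated CBG in which the learner has one budget for the whole horizon. They assume that no round consumes more than $c$ times the average budget, and $c$ enters their regret bound only as a constant factor. Two of the three adversaries in their simulations are deterministic. We ask two questions about this setting. *How much must a learner lose against a deterministic adversary? Does the value of $c$ matter?*

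There are two difficulties. First, the adversary's allocation can carry about $n\log m$ bits, and searching the battlefields one by one gives regret $O(n\log m)$. To do better, most of these bits must be learned while playing almost optimally. Second, the cap makes the optimal strategy discontinuous. One troop can decide whether a valuable allocation fits under the cap, and this can change what should be played in every other round.

### 1.1 Related Work

Equilibria of the one-shot CBG are studied in [Rob06, ADH+16], among many others. Bandit learning in the repeated CBG was cast as path planning on a layered graph in [VLS19]. The algorithm of [LE21] combines this with bandits with knapsacks [BKS13, ISSS19], and its regret bound grows as $T^{2/3}$ for fixed $B/T$. Without a total budget, efficient algorithms achieve $\tilde O(\sqrt{n^3mT})$ [MFJ+25] and $\tilde O(\mathrm{poly}(n,m)T^{2/3})$ [KPF+25]. These results cover more general adversaries than ours, and all of them grow with $T$.

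Our problem is also related to learning thresholds. Kleinberg and Leighton [KL03] showed that pricing against one fixed valuation has regret $\Theta(\log\log T)$. We use their cautious search twice, and one of our lower bounds is a version of theirs. The $d$-dimensional extension in [LPS21] has regret $O(d\log\log T+d\log d)$, in which the dimension multiplies the search term. The closest allocation model is the censored semi-bandit [VHRS21]. It has hidden deterministic thresholds and a knapsack benchmark, but its feedback is per arm, its losses are random, and its budget does not carry over. To our knowledge, horizon-free regret has not been studied for the dynamic CBG.

### 1.2 Contributions and Organization

We replace the product $n\log m$ by the sum $n+\log m$ and prove that this is optimal. For weights within a factor $\kappa>1$ of each other, we prove that $\log m$ improves to $\log\log m$ exactly when $c\ge\max\{2,\kappa\}$. Above this threshold, the learner can postpone every allocation that might violate the cap and save its troops at almost no cost. Below it, postponing is itself costly.

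Section 2 gives the model and Section 3 collects known tools. Section 4 presents the algorithms and theorems. Section 5 works through an example, and Section 6 concludes. The main proofs are in the appendices.

**Notation:** Vectors are bold, $\mathbf 1_i$ is the $i$th unit vector, $|\mathbf u|=\sum_iu_i$, and $x(A)=\sum_{i\in A}x_i$. We write $A+i$ for $A\cup\{i\}$. Implicit constants depend only on $c$ and $\kappa$. A lower bound $\Omega(g)$ means at least $g/C-C$ for such a constant $C$. Running times count exact arithmetic operations.

## 2 Problem Formulation

There are $n\ge4$ battlefields with unknown weights $b_i>0$ that sum to $1$. The learner has $B$ troops for $T$ rounds.

**Assumption 1.** The average budget $\rho=B/T$ and the cap $m=c\rho$ are positive integers, where $c\ge1$ is a constant. In each round, the learner chooses an allocation from $\mathcal S=\{\mathbf u\in\mathbb Z_{\ge0}^n:|\mathbf u|\le m\}$.

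**Assumption 2.** The adversary plays the same unknown $\mathbf v\in\mathbb Z_{\ge0}^n$ in every round.

After playing $\mathbf u$, the learner receives and observes only

$$r(\mathbf u)=\sum_i b_i\Big(\mathbb 1\{u_i>v_i\}+\tfrac12\mathbb 1\{u_i=v_i\}\Big).$$

Its allocations must satisfy $\sum_t|\mathbf u_t|\le B$. Playing $\mathbf 0$ is at least as good as stopping, so we may assume that all $T$ rounds are played. Let $V$ be the largest expected reward of a distribution on $\mathcal S$ that spends at most $\rho$ troops on average. As in [LE21], the regret is

$$R(T)=TV-\sum_{t=1}^T r(\mathbf u_t).$$

For $\kappa\in(1,\infty]$, let $R^*_\kappa$ be the minimax expected regret over all $\mathbf v$ and all weights with $\max_ib_i\le\kappa\min_ib_i$. The case $\kappa=\infty$ leaves the weights unrestricted.

We call $s_i=v_i+1$ the *size* of battlefield $i$. Its *gain* is $g_i=b_i$ if $v_i\ge1$, and $g_i=b_i/2$ if $v_i=0$. Subtracting $r(\mathbf 0)$ from every reward does not change the regret, and we do so from now on. Then

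$$r(\mathbf u)=\sum_i\phi_i(u_i),\qquad \phi_i(s_i)=g_i,\qquad 0\le\phi_i(x)\le g_i\min\{1,x/s_i\}.\tag{1}$$

A battlefield with $v_i>m$ never contributes. We call it *dead* and omit it from all sums and orderings.

## 3 Preliminaries

### 3.1 Supporting Lines and the Greedy Bound

Let $f(x)=\max\{r(\mathbf u):|\mathbf u|=x\}$ for $x=0,\dots,m$, and let $F$ be the least concave majorant of $f$ on $[0,m]$. Both are nondecreasing, and $V=F(\rho)$.

A *supporting line* is a function $\Psi(x)=V+\lambda(x-\rho)$ with $\lambda\ge0$ and $\Psi\ge F$. Since $\Psi(0)\ge0$, we have $\lambda\le1/\rho$. The *gap* of an allocation is $\Delta(\mathbf u)=\Psi(|\mathbf u|)-r(\mathbf u)\ge0$. The usual Lagrangian decomposition reads

$$R(T)=\sum_{t=1}^T\Delta(\mathbf u_t)+\lambda\Big(B-\sum_{t=1}^T|\mathbf u_t|\Big),\tag{2}$$

and all its terms are nonnegative. The next lemma lets us ignore small overdrafts.

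**Lemma 1.** *Suppose that a procedure spends at most $\rho t+D$ troops in its first $t$ rounds, for every $t$. Stopping it when the budget runs out reduces its reward by at most $\lceil D/\rho\rceil$.*

*Proof.* The first $T-\lceil D/\rho\rceil$ rounds are affordable. ∎

**Lemma 2** (greedy bound, cf. [Dan57]). *Let $0<L_i\le s_i$ and $\theta\ge0$. Suppose that $g_i\ge\theta L_i$ for $i\in Q$ and $g_i\le\theta L_i$ for $i\notin Q$. Then $r(\mathbf u)\le g(Q)+\theta(|\mathbf u|-L(Q))$ for all $\mathbf u\in\mathcal S$.*

*Proof.* By (1), $\phi_i(x)\le g_i+\theta(x-L_i)$ on $Q$, and $\phi_i(x)\le\theta x$ off $Q$. ∎

Maximizing a known reward over allocations of a given size is a longest-path problem on the layered graph of [VLS19]. Every optimization below is of this kind or is a sort, so each round takes time polynomial in $n$ and $m$.

### 3.2 Coin Weighing

**Lemma 3** ([Lin65]; see also [Bsh09]). *An unknown $\mathbf z\in\{0,1,2\}^k$ can be recovered in polynomial time from $O(k/\log(2k))$ queries of the form $z(J)$, where $J\subseteq\{1,\dots,k\}$.*

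## 4 Main Results

We first obtain rough estimates of $\mathbf v$. We then give one algorithm for every cap and a second for large caps, and finally state the matching lower bounds.

If $m$ is bounded by a constant, the learner can read off $r$ in $nm+1$ rounds and then alternate between two optimal allocations, for regret $O(n)$. In the upper bounds we therefore assume that $m$ exceeds a suitable constant.

### 4.1 Reconnaissance

Both algorithms begin by playing $\mathbf 0$, and then $x\mathbf 1_i$ for each $i$ and each $x\in\{1,m-1,m\}$. These $3n+1$ rounds distinguish the five cases $v_i=0$, $v_i=1$, $2\le v_i<m$, $v_i=m$ and $v_i>m$. They also reveal $b_i$ unless $i$ is dead.

Afterwards the learner maintains integer bounds $l_i\le v_i\le h_i$. Battlefield $i$ is *open* if $l_i<h_i$, in which case $2\le l_i<h_i<m$. Given a parameter $\tau>0$, its *uncertainty* is

$$\varepsilon_i=\frac{h_i-l_i}{\max\{l_i,\tau\}}.$$

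A *test* of an open battlefield $j$ is an allocation with $u_j\in[l_j,h_j]$ and with $u_i\notin[l_i,h_i]$ for every other open $i$. The reward then reveals whether $j$ was won, tied or lost, and the learner shrinks $[l_j,h_j]$ accordingly.

Fix a constant $\varepsilon_0\in(0,1]$. The *cells* are the interval $[0,\varepsilon_0\tau]$ and the intervals $(x,(1+\varepsilon_0)x]$ with $x=\varepsilon_0\tau(1+\varepsilon_0)^j$, $j\ge0$.

**Lemma 4.** *Suppose that the learner knows $G$ cells that together contain $v_i$ for every open $i$. Then it can achieve $\varepsilon_i\le\varepsilon_0$ for all $i$ in $O(n+n\log G/\log n)$ rounds.*

The proof is in Appendix A.

### 4.2 An Algorithm for Every Cap

Here $\tau=\varepsilon_0=1$. Let $\hat r\ge r$ be the optimistic reward, obtained by replacing $\mathbf v$ with $\mathbf l$, and let $U=\max_{\mathcal S}\hat r$. Both decrease over time. A *planner* manages the budget as if $\hat r$ were correct.

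**Lemma 5.** *There is an online rule whose proposals $\mathbf a_t\in\mathcal S$ satisfy, for every $t$,*

$$\sum_{k\le t}|\mathbf a_k|\le\rho t,\qquad \sum_{k\le t}\hat r_k(\mathbf a_k)\ge tV-24(1+\log_2m),\qquad U_t\le\hat r_t(\mathbf a_t)+\frac{m-|\mathbf a_t|}{\rho}.$$

We say that $\mathbf a$ *uses* $i$ if $i$ is open and $a_i\ge l_i$. The *priority* $\pi_i\le1$ is the least power of two that is at least $\max\{b_i,\varepsilon_i\}$.

**Lemma 6.** *Let $j$ have the highest priority among the battlefields used by $\mathbf a\in\mathcal S$, and let $l_j\le y\le\min\{a_j,h_j\}$. One can compute a test $\mathbf u\in\mathcal S$ of $j$ with $u_j=y$ and $r(\mathbf u)\ge\hat r(\mathbf a)-4\pi_j$.*

Near the cap there may be no room to test $j$ at its midpoint $\mu_j=\lfloor(l_j+h_j)/2\rfloor$. The algorithm then makes as much room as a nearly optimal allocation allows. Call a pair $(\mathbf a,j)$ *admissible* if $\mathbf a\in\mathcal S$ uses $j$ and

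$$\hat r(\mathbf a)\ge\pi_j\big(\lfloor U/\pi_j\rfloor-2c\big).\tag{3}$$

**Algorithm 1 (Priority Search).** Apply Lemma 4. In each later round, obtain $\mathbf a$ from the planner and do the following.

1. If $\mathbf a$ uses no battlefield, play $\mathbf a$. Otherwise, let $j$ be a used battlefield of highest priority and go to step 2 or step 3.
2. If $|\mathbf a|\le(1-2\pi_j)m$, play $\mathbf a$ modified to put $\mu_j$ on $j$ and $h_i+1$ on every other used $i$.
3. If $|\mathbf a|>(1-2\pi_j)m$, choose an admissible pair $(\mathbf a',j')$ that maximizes $\pi_{j'}$ and, for this $j'$, maximizes $a'_{j'}$. Play the test of Lemma 6 for $\mathbf a'$ with $y=\min\{\mu_{j'},a'_{j'}\}$.

Lemmas 5 and 6 and the following theorem are proved in Appendix B.

**Theorem 1.** *For every $c\ge1$, all weights, and every horizon, Algorithm 1 has regret $O(n+\log m)$.*

### 4.3 An Algorithm for Large Caps

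Now let $c\ge\max\{2,\kappa\}$. Write $L_i=l_i+1$ and $H_i=h_i+1$, so that $L_i\le s_i\le H_i$.

Sort the battlefields by decreasing $g_i/L_i$, breaking ties by index. Let $Q$ be the longest prefix with $L(Q)\le\rho$, and let $e$ be the next battlefield, if there is one. The state is *mixing* if some $i\notin Q$ has $L_i\le\rho-L(Q)$, and *saving* otherwise.

To *probe* a set $A$, put $H_i$ troops on each $i\in A$ and none elsewhere, with one exception. If $A$ contains open battlefields, one of largest uncertainty, say $j$, receives only $H_j-\lceil(h_j-l_j)\sqrt{\varepsilon_j}\rceil$ troops. The probe is then a test of $j$, and it is a *miss* if $j$ is not won.

The last phase of the algorithm freezes $Q$ and the bounds, at a time when the sizes in $Q$ are known. It uses the following terms.

- The allocation $\mathbf q$ puts $s_i$ on each $i\in Q$ and nothing elsewhere.
- The *slope* of an allocation with $|\mathbf u|>\rho$ is $(r(\mathbf u)-r(\mathbf q))/(|\mathbf u|-|\mathbf q|)$.
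- For $i\notin Q$ and $y\in[l_i,h_i]$, $\lambda_i(y)$ is the largest slope that an allocation in $\mathcal S$ supported on $Q+i$ would have if $v_i=y$.
- The *incumbent* is an allocation whose slope is known to be at least a stored number $\lambda_0$. Initially $\lambda_0=0$, and the incumbent is any $\mathbf u\ge\mathbf q$ with $|\mathbf u|=m$.

A *sweep with step $\delta$* treats each $i\notin Q$ in turn. It finds the largest $y$ with $\lambda_i(y)>\lambda_0+\delta/\rho$ and plays an allocation attaining $\lambda_i(y)$. If the observed slope is at least $\lambda_i(y)$, this allocation becomes the incumbent, $\lambda_0$ becomes its slope, and the step is repeated for the same $i$. If the observed slope is smaller, or if there is no such $y$, the sweep moves to the next $i$.

**Algorithm 2 (Save and Search).** Set $\varepsilon_0=1/(16c^2)$ and $\tau_0=\rho/(2cn)$.

1. Find $P=\{i:s_i<\tau_0\}$. If $P=\emptyset$, set $\tau=\tau_0/2$. Otherwise, find $M$ with $M\le\max_{i\in P}s_i<2M$ and set $\tau=M/(2n)$. Apply Lemma 4.
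2. Let $H_i^0$ be the current value of $H_i$, and let $Q_0=\{i:H_i^0\le4\varepsilon_0m\}$. For every $i$, decide whether $s_i\le m-H^0(Q_0)$ and update its bounds.
3. Set $z=Z=0$. Repeat the following, resetting $z$ to $0$ after every miss.
   - In a saving state, go to step 4 if $Q$ has no open battlefield. Otherwise, add $\rho-L(Q)$ to $Z$ and probe $Q$.
   - In a mixing state, go to step 4 if $Q+e$ has no open battlefield. Otherwise, let $A=Q+e$ if $z\ge L(Q+e)-\rho$, and $A=Q$ if not. Add $\rho-L(A)$ to $z$ and probe $A$.
4. Schedule sweeps with steps $2^{-1},2^{-2},2^{-4},\dots$, up to the first step that is at most $1/m$, followed by one sweep with step $0$. In each round, play $\mathbf q$ if $Z<m$. Otherwise, play the next allocation of the sweeps, or the incumbent once they have finished. After playing $\mathbf u$, add $\rho-|\mathbf u|$ to $Z$.

The following theorem is proved in Appendix C.

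**Theorem 2.** *If $c\ge\max\{2,\kappa\}$ and $T\ge2nm^2$, then Algorithm 2 respects the cap and has regret $O(n+\log\log m)$.*

### 4.4 The Minimax Regret

Our main theorem states that both algorithms are optimal and that the condition on $c$ is exact. The lower bounds are proved in Appendix D.

**Theorem 3.** *Fix $c\ge1$.*

*(a) For all $n\ge4$, $m$ and $T$,*
$$R^*_\infty=\Theta(\min\{T,\;n+\log m\}).$$

*(b) Fix $1<\kappa<\infty$. For $\rho\ge n\ge4$ and $T\ge2nm^2$,*
$$R^*_\kappa=\begin{cases}\Theta(n+\log\log m)&\text{if }c\ge\max\{2,\kappa\},\\ \Theta(n+\log m)&\text{if }c<\max\{2,\kappa\}.\end{cases}$$

## 5 A Numerical Example

The following example, computed by hand, shows the source of the threshold. Let $m=100$, and take three live battlefields with unnormalized weights $(1,1,4)$ and sizes $(s_1,26,96)$, so that $\kappa=4$. The optimal strategy mixes two allocations, which win the following sets.

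| | $s_1=4$ | $s_1=5$ |
|---|---|---|
| $\rho=50$, $c=2$ | $\{1\}$ and $\{1,3\}$ | $\{1,2\}$, and $\{3\}$ with a tie on $1$ |
| $\rho=25$, $c=4$ | $\{1\}$ and $\{1,3\}$ | $\{1\}$ and $\{1,2\}$ |

For $c=2$, the two optimal strategies have no set in common. Winning $\{1,2\}$ has gap $1/12$ when $s_1=4$, and winning only $\{1\}$ has gap $4/69$ when $s_1=5$. A learner that cannot yet tell the instances apart pays in one of them in every round, so it cannot afford a slow search.

For $c=4$, winning only battlefield $1$ has zero gap in both instances. The learner can lower its force there cautiously, and decide later how to spend the troops it has saved.

## 6 Conclusion

Against a static adversary, the minimax regret of the budget-constrained dynamic CBG is bounded in the horizon. It is the sum of the number of battlefields and a search term. The search term falls from $\log m$ to $\log\log m$ exactly when the cap factor reaches both $2$ and the weight ratio.

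We have treated $c$ and $\kappa$ as constants, and the rate when they grow with $m$ remains open. So does the case of weights known to be equal. Our upper bounds apply to that case, but our $\Omega(n)$ and $\Omega(\log m)$ constructions do not.

## Appendix A. Proof of Lemma 4

**Parallel comparisons.** Let $\mathbf u\in\mathcal S$ be supported on $N$ open battlefields. Let $z_i=0,1,2$ if $u_i$ loses, ties or wins, respectively. Playing the restriction of $\mathbf u$ to a set $J$ reveals $\sum_{i\in J}b_iz_i$. We claim that $O(N/\log(2N))$ such rounds determine $\mathbf z$.

Put $k=\lceil N^{1/4}\rceil$, and group the weights into buckets between consecutive powers of $1+1/(4k)$. Suppose that $k$ unprocessed battlefields share a bucket with lower end $\beta$. For every subset $J$ of them, $z(J)=\lfloor\sum_{i\in J}b_iz_i/\beta\rfloor$. Lemma 3 therefore processes them in $O(k/\log(2k))$ rounds.

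If there is no such bucket and at least $9k^3$ battlefields remain, then at least $9k^2$ buckets are occupied. Taking every $9k$th occupied bucket gives $k$ weights with successive ratios at least $4$. A single sum determines their $z_i$. The last $O(N^{3/4})$ battlefields are processed one at a time, which proves the claim.

**Locating the cells.** Let $N_0=1$, $N_1=2$, and $N_{k+1}=N_k^2$ for $k\ge1$. At the start of stage $k$, every unlocated battlefield has $v_i\le m/N_k$.

If $N_k<n$, split these battlefields into groups of at most $N_k$. By the claim, comparing each $v_i$ with its own number in $[0,m/N_k]$ takes $O(n/2^k)$ rounds in total. One such pass finds those with $v_i>m/N_{k+1}$. They lie in $O(2^k)$ cells, so $O(k+1)$ further passes of binary search locate them. These stages take $\sum_kO((k+1)n/2^k)=O(n)$ rounds.

Once $N_k\ge n$, all remaining battlefields fit in one group. Then $\lceil\log_2G\rceil$ passes of $O(n/\log n)$ rounds each finish the search. ∎

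## Appendix B. Proof of Theorem 1

**Proof of Lemma 5.** Define $\hat f_t$ and $\hat F_t$ from $\hat r_t$ as in Section 3.1. The planner chooses a number $x$ and proposes an allocation attaining $\hat f_t(x)$.

If $\hat f_t(\rho)=\hat F_t(\rho)$, which is always true for $c=1$, it chooses $x=\rho$. Otherwise $\hat F_t$ is linear, with some slope $\lambda_t$, on an interval $[\rho-d^-,\rho+d^+]$ at whose ends it equals $\hat f_t$, where $d^\pm\ge1$. Let $\sigma$ be the sign of the longer side, and let $d$ be the power of two with $d\le d^\sigma<2d$. We call $(d,\sigma)$ the class of the round.

Each class has its own counter $z$, initially $0$. The planner chooses $x=\rho+d^+$ if $z\ge d^+$, and $x=\rho-d^-$ otherwise. It then adds $\rho-x$ to $z$. Thus $0\le z<4d$, which gives the first inequality. Every proposal lies on a supporting line of $\hat F_t$, whose slope is at most $1/\rho$. This gives the third inequality.

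For the second, note that $\hat r_t(\mathbf a_t)\ge V-\lambda_t(z_{\rm new}-z_{\rm old})$. Within one class,

$$\lambda_t=\sigma\big(\hat F_t(\rho+\sigma d)-\hat F_t(\rho)\big)/d.$$

Both values of $\hat F_t$ lie in $[0,1]$ and are nonincreasing in $t$. Hence $\lambda_t\le1/d$, and its total variation over the class is at most $2/d$. Summation by parts gives $\sum\lambda_t(z_{\rm new}-z_{\rm old})\le4d\cdot3/d=12$. There are at most $2(1+\log_2m)$ classes. ∎

**Proof of Lemma 6.** Write $\pi=\pi_j$. Every used battlefield satisfies

$$h_i+1\le l_i+2(h_i-l_i)\le(1+2\pi)a_i.\tag{4}$$

Let $J$ be the set of used battlefields other than $j$. Consider the knapsack problem on $J$ with sizes $h_i+1$, values $b_i$ and capacity $a(J)$. By (4), its fractional optimum is at least $b(J)/(1+2\pi)\ge b(J)-2\pi$. Dropping the one fractional item of the greedy solution loses at most $\pi$.

Put $h_i+1$ on the selected battlefields, $y$ on $j$, zero on the other open battlefields, and $a_i$ on the rest. The test of $j$ loses at most a further $\pi$. ∎

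**Cost of one test.** In step 2, inequality (4) shows that the played allocation has size at most $|\mathbf a|+2\pi_jm\le m$. Its reward is at least $\hat r(\mathbf a)-\pi_j$.

In step 3, Lemma 5 gives $\hat r(\mathbf a)\ge U-2c\pi_j$. Hence $(\mathbf a,j)$ is admissible and $\pi_{j'}\ge\pi_j$. The right side of (3) decreases when the priority doubles. So if $\mathbf a'$ used a battlefield of higher priority than $j'$, that pair would also be admissible, contrary to the choice of $j'$. Lemma 6 therefore applies. The played allocation has size at most $m\le|\mathbf a|+2\pi_{j'}m$, and its reward is at least

$$U-(2c+5)\pi_{j'}\ge\hat r(\mathbf a)-(2c+5)\pi_{j'}.$$

In both cases, a test of priority $\pi$ costs $O(\pi)$ reward and $O(\pi m)$ extra troops relative to the proposal.

**Sum of the priorities.** Fix $j$. Call a test of $j$ *wasted* if it puts fewer than $\mu_j$ troops on $j$ and loses there. Every other test at least halves $\varepsilon_j$. Since $1/m\le\varepsilon_j\le1$ while $j$ is open, and $\pi_j\le2(b_j+\varepsilon_j)$, the priorities of these other tests sum to at most $2b_j(1+\log_2m)+4$.

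A wasted test occurs in step 3 and sets $l_j=a'_j+1$. Suppose that a later admissible pair $(\mathbf a'',j)$ had the same values of $\pi_j$ and $\lfloor U/\pi_j\rfloor$. Then $a''_j>a'_j$. Since $\hat r$ only decreases and $l_j$ only increases, this pair was already admissible at the time of the wasted test. That contradicts the choice of $\mathbf a'$.

Hence there are at most $2+D_p/p$ wasted tests of $j$ at priority $p$, where $D_p$ is the decrease of $U$ between the first and the last of them. As $\pi_j$ is nonincreasing, $\sum_pD_p\le1$. The priorities of the wasted tests therefore sum to at most $\sum_p(2p+D_p)\le5$.

Over all battlefields, the priorities sum to at most $9n+2(1+\log_2m)$.

**Conclusion.** Reconnaissance takes $O(n+n\log\log m/\log n)$ rounds. This is $O(n)$ if $\log m\le n^2$, and $O(\log m)$ otherwise. By Lemma 5, the total reward deficit is $O(n+\log m)$, and the overdraft never exceeds $O(m(n+\log m))$. Lemma 1 completes the proof. ∎

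## Appendix C. Proof of Theorem 2

Let $\lambda$ be the right slope of $F$ at $\rho$, and let $\Delta$ be the corresponding gap. Put $\theta=g_e/L_e$, or $\theta=0$ if $e$ does not exist. In the former case $\theta\le g(Q+e)/L(Q+e)$, so in both cases $\theta\le1/\rho$. By Lemma 2,

$$V\le g(Q)+\theta(\rho-L(Q)).\tag{5}$$

Since $\kappa\le c$, every gain satisfies $\tau_0/\rho=1/(2cn)\le g_i\le c/n$.

**Steps 1 and 2.** Finding $P$ and carrying out step 2 each take one round per battlefield. Putting $x<\tau_0$ troops on every member of $P$ is feasible and reveals whether all of them are won. Binary search over powers of two therefore finds $M$ in $O(\log\log m)$ rounds.

For every open $i$, $v_i$ then lies in $[\tau_0/2,m]$ or, if $i\in P$, in $[0,2M]$. These intervals meet $O(\log n)$ cells, so Lemma 4 takes $O(n)$ rounds.

Each $i\in P$ has $g_i/L_i>1/\rho$, so $P\subseteq Q$ at all times. Also, $L_i\ge s_i/2$ whenever $s_i\ge\tau$. Hence either $P=\emptyset$ and every $L_i\ge\tau$, or $L(P)\ge M/2=n\tau$. In both cases, writing $\varepsilon_A=\max_{i\in A}\varepsilon_i$, we have from the end of step 1 onwards

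$$H(A)\le(1+2\varepsilon_A)L(A)\qquad\text{for all }A\supseteq P.\tag{6}$$

In particular $H(Q)\le2\rho\le m$, so probing $Q$ respects the cap.

**Lemma 7.** *In a mixing state, $H(Q+e)\le m$.*

*Proof.* Let $\sigma=L(Q)$, and take $i\notin Q$ with $L_i\le\rho-\sigma$. The ordering gives $L_e\le(g_e/g_i)L_i$. If $v_i=0$, then $L_e\le2c$, and (6) proves the claim for large $m$. Otherwise,

$$L_e\le\kappa(\rho-\sigma)\le m-2\sigma.$$

If $\sigma\ge2\varepsilon_0m$, then (6) gives $H(Q+e)\le(1+2\varepsilon_0)(m-\sigma)\le m$.

Suppose that $\sigma<2\varepsilon_0m$. Then $L_e>\rho-\sigma\ge\rho/2$, so every $k\notin Q$ has $H_k^0\ge L_k\ge L_e/(2c)>4\varepsilon_0m$. On the other hand, (6) applied at the end of step 1 gives $H^0(Q)\le2\sigma<4\varepsilon_0m$. Thus $Q=Q_0$ and $L_e\le m-H^0(Q_0)$. The comparison in step 2 now guarantees $H_e\le m-H^0(Q_0)\le m-H(Q)$. ∎

The next lemma shows that saving is almost free.

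**Lemma 8.** *In a saving state, $V\le g(Q)+\lambda(\rho-L(Q))+2\varepsilon_Q$.*

*Proof.* Write $\varepsilon=\varepsilon_Q$, which is $0$ if $Q$ is empty. If $\theta\le(1+\varepsilon)\lambda$, the claim follows from (5) and $\lambda\rho\le1$. If $s(Q)>\rho$, then $\rho-L(Q)\le2\varepsilon\rho$ by (6), and the claim again follows from (5). Assume that neither holds.

For $i\in Q$, we have $\theta s_i\le\theta L_i+\varepsilon\theta\max\{l_i,\tau\}\le(1+\varepsilon)g_i$. Hence $\lambda s_i<g_i$.

Let $\mathbf u$ be a zero-gap allocation with the fewest troops. Then $|\mathbf u|\le\rho$, and $\mathbf u$ maximizes the *profit* $r(\mathbf u)-\lambda|\mathbf u|$ over $\mathcal S$. If $u_i<s_i$ for some $i\in Q$, then raising $u_i$ to $s_i$ strictly increases the profit by (1). This is feasible because $|\mathbf u|+s(Q)\le2\rho\le m$. So $\mathbf u$ wins all of $Q$.

Since the state is saving, $\mathbf u$ wins nothing else. Suppose that it ties on some $i\notin Q$ with $v_i\ge1$. By minimality, withdrawing these troops lowers the profit, so $b_i/2>\lambda v_i\ge\lambda$. One more troop on $i$ would then raise the profit, a contradiction.

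Thus $r(\mathbf u)=g(Q)$ and $|\mathbf u|\ge L(Q)$. The claim follows from $V=r(\mathbf u)+\lambda(\rho-|\mathbf u|)$. ∎

**Step 3.** A miss replaces $\varepsilon_j$ by at most $\varepsilon_j^{3/2}$, so each battlefield has $O(\log\log m)$ misses. Each of them loses at most $b_j$, for a total loss of $O(\log\log m)$.

Every test, whether a miss or not, replaces $\varepsilon_j$ by at most $\varepsilon_j(1-\sqrt{\varepsilon_j})$. It therefore lowers $\sqrt{\varepsilon_j}$ by at least $\varepsilon_j/2$. So $\varepsilon_A$, summed over all probed sets $A$, is at most $n$.

The lower bounds, and hence the state, change only at misses. In a mixing stretch between misses, we have $0\le z<L_e$, and (5) gives $g(A)\ge V-\theta(\rho-L(A))$. The deficits $V-g(A)$ over the stretch thus sum to at most $\theta L_e=g_e\le c/n$. There are $O(n\log\log m)$ stretches.

Let $N_3$ be the length of step 3 and let $Z_3$ be the value of $Z$ at its end. Together with Lemma 8, these bounds show that step 3 earns at least

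$$N_3V-\lambda Z_3-O(n+\log\log m).\tag{7}$$

By (6), its first $t$ rounds spend at most $\rho t-Z+2mn$ troops, where $Z$ is the current value.

There are at most $nm$ tests. Every saving round is a test, so $Z_3\le nm\rho\le nm^2/2$. In a mixing state $L(Q)\le\rho-1$, so a test occurs at least once every $m$ rounds. Hence $N_3\le nm^2$.

**Lemma 9.** *In step 4, $\Delta(\mathbf q)=0$ and $\lambda=\max\{0,\max_{i\notin Q}\lambda_i(v_i)\}$.*

*Proof.* Suppose that step 3 ends in a mixing state. The line of Lemma 2 passes through the points of $\mathbf q$ and $\mathbf q+s_e\mathbf 1_e$. These allocations are feasible and lie on opposite sides of $\rho$, so both claims follow.

Suppose that step 3 ends in a saving state. Lemma 8 gives $\Delta(\mathbf q)=0$, so every slope is at most $\lambda$. Assume $\lambda>0$. It suffices to find a zero-gap allocation that is larger than $\rho$ and supported on some $Q+i$.

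Since $\lambda$ is the right slope, some $\mathbf u$ with $|\mathbf u|>\rho$ has zero gap. Its support is not contained in $Q$, because $r(\mathbf u)>r(\mathbf q)$. If all its positive coordinates outside $Q$ exceed $m/2$, there is only one of them and we are done.

Otherwise $0<u_i\le m/2$ for some $i\notin Q$. Since $\mathbf u$ maximizes profit, $\phi_i(u_i)\ge\lambda u_i>0$. Thus $\mathbf q+u_i\mathbf 1_i$ is feasible and has zero gap. If its size exceeds $\rho$, we are done. If not, it only ties on $i$, since the state is saving, and so $b_i/2\ge\lambda$. Adding one troop keeps the gap at zero and wins $i$, which makes the size exceed $\rho$. ∎

**Step 4.** By Lemma 9, an allocation of slope $p$ has gap at most $(\lambda-p)m$. If a sweep observes a slope below $\lambda_i(y)$, then $v_i>y$. Hence $\lambda_i(v_i)\le\lambda_0+\delta/\rho$ whenever the sweep leaves $i$, and $\lambda\le\lambda_0+\delta/\rho$ when the sweep ends.

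Let $\delta'$ be the step of the preceding sweep, with $\delta'=1$ initially. A successful play has gap at most $c\delta'$. An unsuccessful play has gap at most $c\delta'+b_i$, and there is at most one for each $i$.

A sweep with $\delta>0$ has at most $\delta'/\delta\le2/\delta'$ successes, so its gaps sum to at most $2c+1+cn\delta'$. In the last sweep, each pair $(i,y)$ is used at most once and $\delta'\le1/m$, so its gaps sum to at most $cn+1$. After it, the incumbent has zero gap. All gaps in step 4 therefore sum to $O(n+\log\log m)$.

The balance $Z$ stays nonnegative. It falls by at least $1$ whenever $Z\ge m$, and it stays below $2m$ once it is there. Steps 1–3 take at most $3nm^2/2$ rounds, so $T\ge2nm^2$ implies that $Z<2m$ at the end. Step 4, of length $N_4$, thus earns at least

$$N_4V+\lambda(Z_3-2m)-O(n+\log\log m).$$

Adding (7) cancels the term $\lambda Z_3$, and $\lambda m\le c$. Including steps 1 and 2, the reward deficit is $O(n+\log\log m)$ and the overdraft is $O(m(n+\log\log m))$. Lemma 1 completes the proof. ∎

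## Appendix D. Proof of Theorem 3

The upper bounds follow from Theorems 1 and 2 and from $R(T)\le T$. For the lower bounds, it suffices by Yao's principle to consider a deterministic learner and a random instance.

**Lemma 10.** $R^*_\infty=\Omega(\min\{T,n\})$.

*Proof.* Give a uniformly random battlefield $i$ the weight $1/2$ and set $v_i=m$. Let all others be dead. Only $m\mathbf 1_i$ earns a reward, namely $1/4$, and $TV=T/(4c)$.

The learner can afford at most $T/c$ allocations of the form $m\mathbf 1_j$. With probability at least $1/2$, none of its first $\lfloor n/2\rfloor$ such attempts succeeds. Its regret is then at least $\frac14\min\{T/c,\lfloor n/2\rfloor\}$. ∎

**Lemma 11.** *If $1<\kappa<\infty$ and $\rho,T\ge n$, then $R^*_\kappa=\Omega(n)$.*

*Proof.* Let $n$ be large and put $k=\lfloor n/2\rfloor$. Let $\xi_1,\dots,\xi_k$ be independent standard Gaussians conditioned on $|\xi_i|\le\Lambda$, for a constant $\Lambda\ge2$ chosen below. Form $k$ pairs of battlefields with weights $(1\pm\sigma\xi_i)/n$, where $\sigma\Lambda=(\kappa-1)/(\kappa+1)$. All of them have size $s=\lceil m/k\rceil\ge2$. A leftover battlefield is dead and has weight $1/n$.

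An allocation $\mathbf u$ determines a vector $\mathbf x\in[-1,1]^k$, the differences of the outcomes within the pairs. Playing it reveals only $\langle\mathbf x,\boldsymbol\xi\rangle$, and

$$r(\mathbf u)\le\frac{|\mathbf u|}{sn}+\frac\sigma n\langle\mathbf x,\boldsymbol\xi\rangle.$$

Let $\zeta_1\ge\dots\ge\zeta_k$ be the sorted values $|\xi_i|$. By Lemma 2, $F(js)=\sum_{i\le j}(1+\sigma\zeta_i)/n$ for integers $j\le m/s$. Take $j=\lfloor\rho/s\rfloor\ge\alpha k$, where $\alpha=1/(4c)$, and put $\Gamma=\sum_{i\le j}(\zeta_i-\zeta_j)$.

By concavity, a supporting line has slope at most $(1+\sigma\zeta_j)/(sn)$, so $\Psi(0)\ge\sigma\Gamma/n$. Also $\Psi(m)\ge F(s\lfloor m/s\rfloor)\ge m/(sn)+(\sigma\Gamma-1)/n$. Interpolating between $0$ and $m$ gives

$$\Delta(\mathbf u)\ge\frac{\sigma(\Gamma-\langle\mathbf x,\boldsymbol\xi\rangle)-1}{n}.$$

The density of $|\xi_i|$ is at most $1$. By the Glivenko–Cantelli theorem, with probability $1-o(1)$ no interval of length $\alpha/4$ contains more than $\alpha k/2$ of the $\zeta_i$. Then $\Gamma\ge\gamma k$ with $\gamma=\alpha^2/8$.

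Let $N=\lfloor\gamma^2k/16\rfloor$, and let $\Pi$ be the projection onto the span of the first $N$ vectors $\mathbf x_t$. For an unconditioned Gaussian vector, orthogonalizing the adaptive queries shows that $\|\Pi\boldsymbol\xi\|^2$ is stochastically dominated by $\chi^2_N$. It therefore exceeds $\gamma^2k/4$ with probability at most $2^{N/2}e^{-\gamma^2k/16}\le e^{-\gamma^2k/32}$. Choose $\Lambda$ so large that the conditioning multiplies probabilities by at most $e^{\gamma^2k/64}$.

With probability $1-o(1)$, we then have $\langle\mathbf x_t,\boldsymbol\xi\rangle\le\sqrt k\,\|\Pi\boldsymbol\xi\|\le\gamma k/2$ for all $t\le N$. Each of these rounds has a gap bounded below by a positive constant, and (2) applies. ∎

The next lemma adapts the lower bound of [KL03]. We give a counting proof that accommodates ties and integer allocations.

**Lemma 12.** *If $c\ge2$, $n\le\log_2\log_2m$ and $T\ge m^2$, then $R^*_\kappa=\Omega(\log\log m)$.*

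*Proof.* Let $m$ be large and take equal weights. Let $s_n=\rho$, and let the other sizes be independent and uniform on $\{2,\dots,N+1\}$, where $N=\lfloor\rho/(2n)\rfloor$. Lemma 2 with $Q=\{1,\dots,n-1\}$ gives a supporting line of slope $1/(n\rho)$.

Charge battlefield $i<n$ a *cost* of $1$ if $u_i<s_i$, which we call a miss, and of $(u_i-s_i)/\rho$ otherwise. Expanding $\Delta$ by battlefield shows that $4n\Delta(\mathbf u)$ is at least the sum of these costs.

Fix $i$ and all the other sizes, and let $K=\lfloor\frac14\log_2\log_2m\rfloor$. By (2), it suffices to show that fewer than $N/2$ values of $s_i$ have total cost at most $K$. Put $a=\lceil8\sqrt{nK}\rceil$ and $t_k=a^{4^k}$. Then $t_{K+1}=m^{o(1)}\le T$.

For a value of cost at most $K$, let $k\in\{0,\dots,K\}$ be the least index such that miss number $k+1$ does not occur by round $t_{k+1}$. For each $j\le k$, miss number $j$ occurs by round $t_j$ and is either a tie or a loss. So there are at most $\prod_{j=1}^k2t_j\le t_k^2$ possible histories through round $t_{k+1}$.

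The rounds in $(t_k,t_{k+1}]$ contain no miss, and there are at least $t_k^4/2$ of them. The smallest $u_i$ among them therefore exceeds $s_i$ by at most $2K\rho/t_k^4$. Using $\rho\le4nN$, the number of values of cost at most $K$ is at most

$$\sum_{k=0}^Kt_k^2\Big(1+\frac{2K\rho}{t_k^4}\Big)\le2t_K^2+\frac{4K\rho}{a^2}\le m^{o(1)}+\frac N4<\frac N2.\qquad∎$$

**Lemma 13.** *We have $R^*_\infty=\Omega(\min\{T,\log m\})$. If $1<\kappa<\infty$, $c<\max\{2,\kappa\}$, $n\le\log_2m$ and $T\ge m$, then $R^*_\kappa=\Omega(\log m)$.*

*Proof.* Let $m$ be large. We use unnormalized weights. There are $d$ *small* battlefields of weight $1$, there are $k$ *giants* of weight $\beta/k$, and there is one *decoy* of weight $w$. The remaining battlefields, if any, are dead and have total weight $1$. Take $d=1$ for the first claim and $d=n-3$ for the second. The total weight is $\Theta(d)$.

*Constants.*

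- If $c<2$, take $k=\beta=2$. Choose $x\in(1/2,1/c)$ close to $1/2$, and choose $w$ with $x+\frac12<w<\min\{2x,\kappa,\frac32\}$.
- If $2\le c<\kappa$, take $k=w=1$. Choose $\beta\in(c,\kappa)$, and choose $x$ with $1/\beta<x<\min\{1/c,\,1/(\beta-\frac12)\}$.

In both cases the weight ratio is at most $\kappa$, and

$$1-1/k<x<1/c,\qquad w<\beta x,\qquad w<\beta-\tfrac12.$$

Moreover, the line $\psi$ through $(x,w)$ and $(1,\beta-\frac12)$ satisfies $\psi(j/k)>j\beta/k$ for $0\le j<k$.

*Instances.* Let $I$ be the set of integers in $[\sqrt m,2\sqrt m]$. Draw the small sizes $\mathbf s$ uniformly from $I^d$, conditioned on $\sigma=|\mathbf s|\equiv m\pmod k$. This event has probability at least $1/3$, and $\sigma=o(m)$. Each giant has size $(m-\sigma)/k$, and the decoy has size $\lceil xm\rceil$.

This is instance 1, in which the giants and the small battlefields fill the cap exactly. Instance 0 is the same, except that $s_i$ is increased by $1$ for a uniformly random small battlefield $i$. The learner faces each instance with probability $1/2$.

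By Lemma 2, instance 1 has the supporting line

$$\Psi_1(z)=d+\beta\,\frac{z-\sigma}{m-\sigma}=d+\beta z/m+o(1).$$

Let $z_0=\sigma+1+\lceil xm\rceil\le\rho$, and let $\Psi_0(z)=d+\psi(z/m)+o(1)$ be the line through $(z_0,d+w)$ and $(m,d+\beta-\frac12)$. Both points are attained in instance 0, the second by tying on $i$.

Let $r_0$ be the reward in instance 0. We claim that, for a constant $\gamma>0$ and all $\mathbf u\in\mathcal S$,

$$r_0(\mathbf u)\le\Psi_0(|\mathbf u|),\qquad r_0(\mathbf u)\le\max\{\Psi_0(|\mathbf u|),\Psi_1(|\mathbf u|)\}-\gamma.\tag{8}$$

Say that $\mathbf u$ *engages* a battlefield if it at least ties there. It cannot engage both the decoy and a giant, so there are three cases.

1. It engages $j<k$ giants and not the decoy. Then $|\mathbf u|\ge(j/k-o(1))m$, and $r_0\le d+j\beta/k\le\Psi_0-\gamma$.
2. It engages the decoy. Then $|\mathbf u|\ge(x-o(1))m$, and $r_0\le d+w\le\Psi_1-\gamma$. Either $|\mathbf u|\ge z_0$, or at least one troop is missing and $r_0\le d+w-\frac12$. In both cases $r_0\le\Psi_0$.
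3. It engages all giants. Then $|\mathbf u|\ge(1-o(1))m$. Winning them and all small battlefields takes $m+1$ troops, so $r_0\le d+\beta-\frac12\le\Psi_1-\gamma$. Either $|\mathbf u|=m$, or at least two troops are missing and $r_0\le d+\beta-1$. In both cases $r_0\le\Psi_0$.

This proves (8). Hence $\Psi_0$ is a supporting line for instance 0. An allocation that has the same reward in both instances has gaps that sum to at least $\gamma$.

*Indistinguishability.* Let $N=\min\{T,\lfloor\eta d\log_2m\rfloor\}$ for a small constant $\eta>0$. Call $\mathbf s$ *good* if the unnormalized regret in instance 1 is at most $N$. If $\mathbf s$ is good with probability below $1/2$, the expected unnormalized regret is at least $N/4$. Assume otherwise.

Let $y_t$ be twice the weight that the learner fails to collect on the small battlefields in round $t$ of instance 1. The gap in that round is at least $y_t/2-\beta-w-1$. For good $\mathbf s$, equation (2) thus gives $\sum_{t\le N}y_t=O(N)$.

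The first $N$ rewards are determined by the integers $y_t$ and by the outcomes on at most three other battlefields. Good vectors $\mathbf s$ therefore produce at most $2^{CN}$ histories of length $N$, where $C$ does not depend on $\eta$.

Call a small battlefield $j$ *touched* if $u_{t,j}\in\{s_j-1,s_j\}$ for some $t\le N$. Given the history, at most $2N$ values of $s_j$ make $j$ touched. So the probability that $\mathbf s$ is good and has at least $d/2$ touched battlefields is at most

$$3\cdot2^{CN}\cdot2^d\,(2N/|I|)^{d/2}\le3\,m^{(C\eta-1/5)d}.$$

This is $o(1)$ for $\eta=1/(10C)$.

Hence, with probability at least $1/4-o(1)$, the perturbed battlefield $i$ is untouched. The first $N$ rounds are then identical in both instances. By (2) and (8), the two regrets sum to at least $\gamma N$. After normalizing the weights, the expected regret is $\Omega(N/d)$, which proves both claims. ∎

Part (a) of Theorem 3 follows from Lemmas 10 and 13. In part (b), Lemma 11 suffices when $n$ is the larger of the two terms. When it is not, Lemma 12 applies if $c\ge\max\{2,\kappa\}$, and Lemma 13 applies otherwise. ∎
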